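# Odd Girth versus Geometry: Which Graphs Fool Lift-and-Project Systems for Vertex Cover, and for How Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbas, Georgiou and Magen showed that every graph of vector chromatic number $2+\delta$ looks like a nearly perfect matching to $\Omega(1/\delta)$ levels of the Sherali-Adams system. Such graphs have no short odd cycles. We ask how much of the effect is due to odd girth alone.

The answer depends on the system. Among graphs of large odd girth at least $g$, the smallest bound on the independence ratio that $t$ rounds of the Lovász-Schrijver LP system can certify is $\frac12(4t)^{-\Theta(1/g)}$. So every such graph fools $2^{\Omega(g)}$ rounds, and this is optimal. For the Sherali-Adams system, every such graph fools $\Omega(\log g/\log\log g)$ levels, while $O(\log g)$ levels suffice on an explicit family.

The Lovász-Schrijver lower bound extends to the semidefinite system $LS_+$ for graphs of strict vector chromatic number close to 2. In particular, for small $\gamma$ the Frankl-Rödl graphs $G^m_\gamma$ fool $2^{\Omega(1/\gamma)}$ rounds of $LS_+$. The previous bound for these graphs was $\Omega(1/\gamma)$.

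## 1 Introduction

In VERTEX COVER we look for a smallest set of vertices that touches every edge of a graph. The standard LP for the problem accepts the value $1/2$ at every vertex, even if all covers contain almost the entire graph. Lift-and-Project systems strengthen this LP in rounds. A tight integrality gap for such a system consists of a graph with no large independent set, together with a proof that the strengthened relaxation still accepts a solution of value close to $n/2$. When such a solution exists we say that the graph *fools* the relaxation.

It is convenient to pass to complements. The *density* of a relaxation is the upper bound that it certifies on the independence ratio $\alpha(G)$, so density $p$ means objective value $(1-p)n$ for VERTEX COVER. We write $\mathrm{ls}_t(G)$, $\mathrm{ls}^+_t(G)$ and $\mathrm{sa}_t(G)$ for the densities at level $t$ of the Lovász-Schrijver system $LS$, its semidefinite version $LS_+$, and the Sherali-Adams system.

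Benabbas, Georgiou and Magen [BGM10] (see also [BCGM11]) found that a single graph parameter can guarantee a good solution. Every finite subgraph of the Borsuk graph $B^m_\delta$ has $\mathrm{sa}_t\ge \frac12-O(\sqrt{\delta t})$. Their proof is geometric. However, Borsuk graphs also have a purely combinatorial reason to look bipartite: their *odd girth*, the length of a shortest odd cycle, is $g=\Theta(1/\sqrt\delta)$. In these terms they fool $\Omega(g^2)$ levels. This raises the following question.

*Is the geometry needed? For how many rounds does odd girth alone fool a Lift-and-Project system?*

For $LS$ the answer is exponentially many, with no assumption on degrees, sparsity or even cycles.

**Theorem 1.1.** *Let $g\ge41$ be odd and let $t\ge1$. Every graph $G$ of odd girth at least $g$ satisfies*
$$\mathrm{ls}_t(G)\ \ge\ \tfrac12\,(4t)^{-600/(g-1)}.$$
*Some graph of odd girth at least $g$ satisfies $\mathrm{ls}_t(G)\le\frac12(4t)^{-c/g}$, where $c>0$ is an absolute constant.*

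For Sherali-Adams the answer is about $\log g$. So the polynomial bound of [BGM10] does depend on the geometry.

**Theorem 1.2.** *Let $g\ge3$ be odd and let $t\ge8$. Every graph $G$ of odd girth at least $g$ satisfies*
$$\mathrm{sa}_t(G)\ \ge\ \tfrac12-\sqrt t\;g^{-0.36/t}.$$
*There is an explicit graph of odd girth at least $g$ with*
$$\mathrm{sa}_t(G)\ \le\ \min\Big\{\tfrac12-\tfrac17(2g)^{-12/t},\ \ \frac{7\log_2(4g)}{t}\Big\}.$$

Thus the density is $\frac12-o(1)$ or more up to level $0.36\ln g/\ln\ln g$, and it can drop to $\epsilon$ at level $O(\epsilon^{-1}\log g)$. We do not close the factor $\log\log g$ between these bounds. Together the two theorems give $n$-vertex graphs on which $O_\epsilon(\log\log n)$ levels of Sherali-Adams have density at most $\epsilon$, while $2^{(\log n)^{1/2-o(1)}}$ rounds of $LS$ have density at least $\frac12-\epsilon$ (Corollary 8.4).

Odd girth alone does not fool even one round of $LS_+$ (Remark 8.3). With a geometric hypothesis, the exponential bound of Theorem 1.1 holds for that system too.

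**Theorem 1.3.** *Let $t\ge1$.*

*(a) Let $0<\delta\le1/1600$. If $G$ has unit vectors with $\mathbf z_u\cdot\mathbf z_v=-1+2\delta$ for every edge $uv$, then $\mathrm{ls}^+_t(G)\ge\frac12(4t)^{-600\sqrt\delta}$.*

*(b) For $0<\gamma\le1/40$, the Frankl-Rödl graph satisfies $\mathrm{ls}^+_t(G^m_\gamma)\ge\frac12(4t)^{-600\gamma}$.*

*(c) For every fixed $\epsilon\in(0,1)$, suitable $n$-vertex Frankl-Rödl graphs have integrality gap at least $2-\epsilon$ for* VERTEX COVER *after $2^{\Omega(\epsilon\sqrt{\log n/\log\log n})}$ rounds of $LS_+$.*

Georgiou, Magen, Pitassi and Tourlakis [GMPT07] proved that these graphs fool $\Omega(1/\gamma)$ rounds of $LS_+$, which gives $\Omega(\sqrt{\log n/\log\log n})$ rounds in part (c). Theorem 1.3 improves both bounds exponentially.

**Outline of the method:** In the Lovász-Schrijver systems we only ever protect uniform vectors. Suppose that $q\mathbf 1$ survives $j$ rounds and that we must condition on a vertex $u$. We take a ball of random radius around $u$, which is bipartite. One side of it gets the value 1, the other side and a thin boundary get 0, and all remaining vertices keep the value $q$. Such a vector also survives $j$ rounds.

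A vertex inside the ball has average value $\frac12>q$, and a vertex on the boundary loses everything. The law of the radius makes the gain pay for the loss, up to an exponentially small error. Hence one more round lowers $q$ by an exponentially small amount. There is enough slack to take a polynomial in the inner products as the protection matrix, and this gives positive semidefiniteness.

For the Sherali-Adams lower bound we raise distances in the bipartite double cover to a power of order $1/t$. Every $t$ vertices then acquire a vector coloring, these colorings are consistent, and the spherical cap experiment of [BGM10] applies. For the upper bound we use a torus on which $t$-local reasoning doubles a distance at the price of a factor $1+O(1/t)$. After $\log g$ doublings we have gone around the torus.

**Comparison to other works:** Arora, Bollobás, Lovász and Tourlakis [ABLT06] fool logarithmically many rounds of $LS$ with random graphs of logarithmic girth. Schoenebeck, Trevisan and Tulsiani [STT07] reach linearly many rounds, and Charikar, Makarychev and Makarychev [CMM09] reach polynomially many Sherali-Adams levels. As functions of $n$ the last two bounds exceed ours, but they use the local sparsity of random graphs. Ours hold for every graph of given odd girth. Likewise, NP-hardness of every factor below 2 has recently been announced [Ope26], but that result concerns the graphs produced by a reduction.

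For constant $\gamma$, Kauers, O'Donnell, Tan and Zhou [KOTZ14] certify $\alpha(G^m_\gamma)=o(1)$ by sums of squares of degree $O(1/\gamma)$. By Theorem 1.3, no constant number of $LS_+$ rounds does this when $\gamma\le1/40$. O'Donnell and Schramm [OS21] showed that local positive semidefiniteness lets Sherali-Adams imitate spectral arguments, an idea that we use in Section 8. Hopkins, Schramm and Trevisan [HST20] used it to separate $n^\epsilon$ levels of Sherali-Adams from $\Omega(n)$ rounds of $LS$ for MAX CUT.

Our other tools also have earlier sources:

- Balls of random radius come from low-diameter decompositions [LSa93], and local repairs around a conditioned vertex appear in [ABLT06, STT07].
- Polynomials whose minimum lies at the inner product of the edges are due to Charikar [Cha02].
- Building Sherali-Adams solutions from local Euclidean embeddings is the method of [CMM09].
- The doubling argument adapts Enflo's double simplices [Enf69] to a torus like the one in the repeated odd cycle game [FKO07].

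## 2 Preliminaries

Graphs are finite, except for the Borsuk graph itself. We write $\mathbf 1_S$ for the indicator vector of $S$, and $y\mathbf 1_S$ for the vector that agrees with $y$ on $S$ and vanishes elsewhere.

**Definition 2.1.** (*Borsuk and Frankl-Rödl graphs*) In $B^m_\delta$, two unit vectors $\mathbf x,\mathbf y\in\mathbb R^m$ are adjacent when $\|\mathbf x+\mathbf y\|\le2\sqrt\delta$. When $(1-\gamma)m$ is an even integer, $G^m_\gamma$ is the graph on $\{-1,1\}^m$ that joins points at Hamming distance exactly $(1-\gamma)m$.

**Theorem 2.2.** ([FR87]; in this form [KOTZ14, Theorem 1.8]) *There is an absolute constant $C$ such that $\alpha(G^m_\gamma)\le m(1-\gamma^2/C)^m$ for all $\gamma\le1/4$.*

**Theorem 2.3.** (Deza and Maehara [DM90]) *If $(X,d)$ is a metric space on $r$ points and $0<\theta\le0.72/r$, then $(X,d^\theta)$ embeds isometrically in Euclidean space.*

The next notion lets us treat odd girth and vector colorings together.

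**Definition 2.4.** (*Antipodal matrices*) Let $\Delta>0$. A symmetric matrix $\varphi\in[-1,1]^{V\times V}$ with unit diagonal is *$\Delta$-antipodal* for $G=(V,E)$ if it takes one common value $-\rho$ on the edges, and
$$|\varphi(u,v)+\varphi(u,w)|\le\Delta\qquad\text{for all }u\in V,\ vw\in E.$$

Taking $u=v$ shows that $1-\Delta\le\rho\le1$. If there are no edges we set $\rho=1$.

**Lemma 2.5.** *(a) For odd $g\ge3$, a graph of odd girth at least $g$ has a $\frac2{g-1}$-antipodal matrix.*

*(b) A graph as in Theorem 1.3(a) has a positive semidefinite $2\sqrt\delta$-antipodal matrix.*

*(c) $G^m_\gamma$ has a positive semidefinite $2\gamma$-antipodal matrix.*

*Proof.* (a) Let $R=(g-1)/2$ and let $d$ be the graph distance. Put
$$\varphi(u,v)=(-1)^{d(u,v)}\big(1-d(u,v)/R\big)$$
if $d(u,v)<R$, and $\varphi(u,v)=0$ otherwise. Let $vw$ be an edge. If $d(u,v)$ and $d(u,w)$ differ by one, the two entries have opposite signs and their magnitudes differ by at most $1/R$. If they are equal and finite, there is a closed walk of length $2d(u,v)+1$. Then $d(u,v)\ge R$ and both entries vanish.

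(b) Take the Gram matrix, and note that $\|\mathbf z_v+\mathbf z_w\|=2\sqrt\delta$ on edges.

(c) Take $\varphi(u,v)=u\cdot v/m$. For an edge $vw$, the vector $v+w$ has $\gamma m$ nonzero entries, each equal to $\pm2$. $\square$

## 3 Three systems of relaxations for VERTEX COVER

After complementation, the standard LP has the feasible region
$$F(G)=\{y\in[0,1]^V:\ y_u+y_v\le1\ \text{ for all }uv\in E\}.$$
For a convex set $K\subseteq[0,1]^V$, Lovász and Schrijver [LS91] define $N(K)$ as the set of vectors $y$ that have a symmetric *protection matrix* $Y$ with
$$Y_{uu}=y_u,\qquad Ye_u\in y_uK,\qquad y-Ye_u\in(1-y_u)K\qquad\text{for all }u\in V. \tag{1}$$
The set $N_+(K)$ is defined by requiring also $Y-yy^T\succeq0$. Both are convex subsets of $K$. Applying the operators $t$ times to $F(G)$ gives $N^t(G)$ and $N^t_+(G)$. The densities $\mathrm{ls}_t(G)$ and $\mathrm{ls}^+_t(G)$ are the maxima of $\frac1n\sum_v y_v$ over these sets.

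We need two standard facts, whose proofs are included in the Appendix.

**Fact 3.1.** *Let $K$ be $N^t(G)$ or $N^t_+(G)$, with $t\ge0$, and let $y\in K$.*

*(a) If $I$ is independent, and $U$ is disjoint from $I$ and has no edge to $I$, then $\mathbf 1_I+y\mathbf 1_U\in K$.*

*(b) If $0\le y'\le y$, then $y'\in K$.*

**Fact 3.2.** *If deleting at most $t$ vertices makes $G$ bipartite, then $\mathrm{ls}_t(G)=\alpha(G)$.*

For the Sherali-Adams system [SA90] we use local distributions. A *level-$t$ solution* assigns to every set $S$ of at most $t$ vertices a distribution $\mathcal D(S)$ on independent subsets $I\subseteq S$. For $S'\subseteq S$, the set $I\cap S'$ must have law $\mathcal D(S')$. The density $\mathrm{sa}_t(G)$ is the maximum of $\frac1n\sum_v\mathbb P[v\in I]$ over such solutions. Other common conventions shift the level by an additive constant.

## 4 Random Signed Balls and Protection Matrices

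Throughout this section $\varphi$ is a $\Delta$-antipodal matrix for $G$ with edge value $-\rho$, and $K$ is one of the sets $N^j(G)$, $N_+^j(G)$. Fix a positive integer $k$. Call a pair $(\Lambda,\eta)$ *admissible* if $\Lambda\ge1$ and
$$(a+\Delta)^k\le\Lambda a^k+\eta\qquad\text{for all }a\in[0,1]. \tag{2}$$
In particular $\eta\ge\Delta^k$. The first lemma tilts a uniform solution around any vertex.

**Lemma 4.1.** *Let $(\Lambda,\eta)$ be admissible and let $q\mathbf 1\in K$. Let $u\in V$, and let $w_+,w_-\ge0$ satisfy $w_++w_-\le1$. Then $K$ contains a vector $z$ such that, for every $v$,*
$$z_v\ \ge\ q-2\eta+|\varphi(u,v)|^k\big(w_{s(v)}-(w_++w_-)\,q\Lambda\big),$$
*where $s(v)$ is the sign of $\varphi(u,v)$, chosen arbitrarily when that entry is zero.*

*Proof.* Draw $\tau_0\in[0,1]$ with $\mathbb P[\tau_0\le r]=r^k$, and let $\tau=\max(\Delta,\tau_0)$. For a sign $s$ define
$$I_s=\{v:\ s\varphi(u,v)>\tau\},\qquad U=\{v:\ |\varphi(u,v)|\le\tau-\Delta\}.$$
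These sets are disjoint. If $v\in I_s$ and $v'$ is a neighbor of $v$, then
$$s\varphi(u,v')\le\Delta-s\varphi(u,v)<-(\tau-\Delta)\le0,$$
so $v'$ lies in neither $I_s$ nor $U$. By Fact 3.1(a) and convexity, $x^s=\mathbb E[\mathbf 1_{I_s}+q\mathbf 1_U]$ belongs to $K$.

Fix $v$ and put $a=|\varphi(u,v)|$. Then
$$\mathbb P[v\in I_{s(v)}]\ge a^k-\Delta^k\ge a^k-\eta,\qquad \mathbb P[v\in U]\ge1-(a+\Delta)^k\ge1-\Lambda a^k-\eta.$$
Hence $x^s_v\ge q-2\eta+a^k\big(\mathbf 1[s=s(v)]-q\Lambda\big)$. Take
$$z=w_+x^++w_-x^-+(1-w_+-w_-)\,q\mathbf 1. \qquad\square$$

The second lemma says which tilts are needed for one more round. Call a polynomial $P$ *protective* if its coefficients are nonnegative, $P\ge-1$ on $[-1,1]$, and $P(-\rho)=-1$.

**Lemma 4.2.** *Let $P$ be protective, and let $0<p<1$ satisfy $p(1+P(1))\le1$. Suppose that for every $u$ there are $z,z'\in K$ with*
$$z_v\ge p+pP(\varphi(u,v)),\qquad z'_v\ge p-\frac{p^2}{1-p}P(\varphi(u,v))\qquad\text{for all }v\ne u. \tag{3}$$
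*Then $p\mathbf 1\in N(K)$. If $\varphi\succeq0$, then $p\mathbf 1\in N_+(K)$.*

*Proof.* Put $Y_{uu}=p$ and $Y_{uv}=p^2\big(1+P(\varphi(u,v))\big)$ for $u\neq v$. Since $-1\le P\le P(1)$ on $[-1,1]$, all entries lie in $[0,p]$. They vanish on edges.

The vector $Ye_u/p$ equals 1 at $u$ and 0 at its neighbors. On the set $U$ of remaining vertices it is at most $z$. It is therefore dominated by $\mathbf 1_{\{u\}}+z\mathbf 1_U$, and lies in $K$ by Fact 3.1. The vector $(p\mathbf 1-Ye_u)/(1-p)$ is nonnegative, vanishes at $u$, and is dominated by $z'$. So it lies in $K$ too, and (1) holds.

Finally, write $P[\varphi]$ for the result of applying $P$ to each entry of $\varphi$. Then
$$Y-p^2\mathbf 1\mathbf 1^T=p^2P[\varphi]+p\big(1-p-pP(1)\big)\,\mathrm{Id}.$$
If $\varphi\succeq0$, the first term is positive semidefinite by the Schur product theorem. The second is a nonnegative multiple of the identity. $\square$

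Near density $\frac12$ we need a protective polynomial that is close to $x^k$. The estimate is proved in the Appendix.

**Lemma 4.3.** *If $k$ is odd and $\lambda=k\Delta\le1/20$, there is a protective polynomial with $|P(x)-x^k|\le6\lambda|x|^k$ for all $x\in[-1,1]$.*

## 5 Nearly Matchings for the Lovász-Schrijver Systems

**Theorem 5.1.** *Let $G$ have a $\Delta$-antipodal matrix $\varphi$ with $\Delta\le1/20$, and let $t\ge1$. Then $\frac12(4t)^{-300\Delta}\,\mathbf 1\in N^t(G)$. If $\varphi\succeq0$, the same vector lies in $N^t_+(G)$.*

*Proof.* Put $\beta=\Delta\ln(4t)$. In each of two cases we choose $k$, an admissible pair $(\Lambda,\eta)$, and a starting value $q_0\le\frac12$. Note that $q_0\mathbf 1\in F(G)$. We then verify the hypotheses of Lemma 4.2 whenever
$$q\le q_0,\qquad q\mathbf 1\in K,\qquad p=q-2\eta>0.$$
By induction, $(q_0-2t\eta)\mathbf 1$ survives $t$ rounds, provided it is positive. By Fact 3.1(b) it then suffices to show that $q_0-2t\eta\ge\frac12e^{-300\beta}$.

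**Case 1: $\beta\le1/120$.** Let $k$ be the least odd integer with $(3/4)^{k-1}\le1/(4t)$. Then $k\le6\ln(4t)$, so $\lambda=k\Delta\le6\beta\le1/20$. Set
$$\Lambda=1+3\lambda,\qquad\eta=\frac{\lambda}{4t},\qquad\omega=6\lambda,\qquad q_0=\frac{1-\omega}{2\Lambda}.$$
To check (2), note that $(a+\Delta)^k-a^k\le\lambda(a+\Delta)^{k-1}$. For $a\ge\frac12$ this is at most $2\lambda e^{2\lambda}a^k\le3\lambda a^k$. For $a<\frac12$ it is at most $\lambda(3/4)^{k-1}\le\eta$.

Take $P$ from Lemma 4.3. Then $p(1+P(1))\le(1-\omega)(2+\omega)/2\le1$. Put
$$Q=q\Lambda,\qquad \nu=\frac{p(1-\omega)}{Q}\le1.$$
The inequality $2Q\le1-\omega$ is equivalent to $(1-\omega)(1-Q)\ge(1+\omega)Q$. Therefore
$$\nu Q=p(1-\omega),\qquad\nu(1-Q)\ge p(1+\omega). \tag{4}$$
Let $z$ be given by Lemma 4.1 with weights $(w_+,w_-)=(\nu,0)$. Let $z'$ be given by the weights $(0,\frac{p}{1-p}\nu)$, which are allowed because $p\le\frac12$. Write $x=\varphi(u,v)$. By (4),
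$$\begin{aligned}
x\ge0:&\qquad z_v\ge p+p(1+\omega)|x|^k,&\quad z'_v&\ge p-\tfrac{p^2}{1-p}(1-\omega)|x|^k,\\
x<0:&\qquad z_v\ge p-p(1-\omega)|x|^k,&\quad z'_v&\ge p+\tfrac{p^2}{1-p}(1+\omega)|x|^k.
\end{aligned}$$
Since $k$ is odd and $|P(x)-x^k|\le\omega|x|^k$, these bounds imply (3). The final value is
$$q_0-2t\eta\ \ge\ \frac{1-9\lambda}2-\frac\lambda2\ \ge\ \frac{1-60\beta}{2}\ \ge\ \frac12e^{-120\beta}.$$

**Case 2: $\beta>1/120$.** Let $k$ be the least odd integer with $(5/6)^k\le1/(32t)$. Then $k\le16\ln(4t)$. Set
$$\Lambda=(1-\Delta)^{-2k},\qquad\eta=(3/4)^k,\qquad q_0=\frac1{8\Lambda}.$$
For $a\ge\frac12$ we have $(a+\Delta)^k\le(1+2\Delta)^ka^k\le\Lambda a^k$. For $a<\frac12$ we have $(a+\Delta)^k\le\eta$. So (2) holds.

The polynomial $P(x)=\big(1+(x/\rho)^k\big)^2-1$ is protective, and $|P(x)|\le3\Lambda|x|^k$ on $[-1,1]$. Thus $p|P(x)|\le\frac38|x|^k$, and in particular $p(1+P(1))\le1$. Lemma 4.1 with $w_+=w_-=\frac12$ gives $z\in K$ with
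$$z_v\ge p+\tfrac38|\varphi(u,v)|^k.$$
So (3) holds with $z'=z$.

As $\Delta\le1/20$, we have $\Lambda\eta\le(5/6)^k\le1/(32t)$ and $\Lambda\le e^{2.06k\Delta}\le e^{33\beta}$. Also $\frac18\ge e^{-250\beta}$ in this case. Hence
$$q_0-2t\eta\ \ge\ \frac1{16\Lambda}\ \ge\ \frac12e^{-283\beta}. \qquad\square$$

The lower bound of Theorem 1.1 follows from Theorem 5.1 and Lemma 2.5(a).

*Proof.* (of Theorem 1.3) Parts (a) and (b) follow from Theorem 5.1 and Lemma 2.5(b),(c). For (c), let $n=2^m$ and choose $\gamma=\Theta(\sqrt{\log m/m})$ so that Theorem 2.2 gives $\alpha(G^m_\gamma)=o(1)$. If $4t\le e^{\epsilon/(1200\gamma)}$, part (b) gives density at least $\frac12-\frac\epsilon4$. The integrality gap is then at least
$$\frac{1-o(1)}{1/2+\epsilon/4},$$
which exceeds $2-\epsilon$ for large $m$. $\square$

## 6 Tightness of the Lovász-Schrijver Bound

We use the random graphs of Erdős [Erd59] in the following form. The calculation is in the Appendix.

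**Lemma 6.1.** *There is an integer $d_0\ge16$ with the following property. For all integers $d\ge d_0$ and $r\ge3$, some graph $H$ on $h\le d^{r+1}$ vertices has at most $4dh$ edges, no cycle of length at most $r$, and $\alpha(H)\le d^{-1/2}$.*

*Proof.* (of the upper bound in Theorem 1.1) By Fact 3.2, it suffices to find a graph of odd girth at least $g$ that becomes bipartite after at most $t$ deletions and has $\alpha\le\frac12(4t)^{-c/g}$.

If $t<d_0^4$, take the cycle of length $g$. Here $\alpha=\frac12(1-1/g)$ and $t$ is bounded.

If $t\ge d_0^{g+1}$, take $H$ from Lemma 6.1 with $r=g$ and $d=\lfloor t^{1/(g+1)}\rfloor$. It has at most $t$ vertices, and
$$\alpha(H)\le\tfrac12d^{-1/4}\le\tfrac12t^{-1/(8(g+1))}.$$

In the remaining range, take $H$ with $d=d_0$ and $r=\lfloor\log_{d_0}t\rfloor-1$. Then $3\le r<g$ and $h\le t$. Let $\ell$ be the least odd integer with $\ell\ge g/r$, so that $\ell\le3g/r$. Form $G$ by replacing each edge of $H$ with a path of length $\ell$. It has girth at least $g$ and $n\le4d_0h\ell$ vertices. Deleting the $h$ original vertices leaves a union of paths.

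Inserting two vertices into an edge raises the independence number by at most one. So an independent set of $G$ has size at most $h/4+(n-h)/2$, and
$$\alpha(G)\le\frac12-\frac h{4n}\le\frac12-\frac{r}{48d_0\,g}.$$
Since $r=\Theta(\log t)$, this has the required form. $\square$

## 7 A Sherali-Adams Solution from Odd Girth Alone

A graph of large odd girth need not have a good vector coloring. The next lemma shows that it has consistent local ones.

**Lemma 7.1.** *Let $G$ have odd girth at least $g$, and let $\theta=0.36/t$. Every set $S$ of at most $t$ vertices has unit vectors $(\mathbf z_u)_{u\in S}$ such that $\|\mathbf z_u+\mathbf z_v\|\le2g^{-\theta}$ for each edge $uv$ in $S$. The inner products $\mathbf z_u\cdot\mathbf z_v$ do not depend on $S$.*

*Proof.* Let $d_0(u,v)$ and $d_1(u,v)$ be the lengths of the shortest even and odd walks from $u$ to $v$, each truncated at $g$. On $V\times\mathbb Z_2$, give $(u,i)$ and $(v,j)$ the distance $d_{i+j}(u,v)$. This is the truncated path metric of the bipartite double cover. By the odd girth assumption, $d_1(u,u)=g$.

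By Theorem 2.3 there is a map $\psi$ from $S\times\mathbb Z_2$ to Euclidean space that realizes the $\theta$-th powers of these distances. Define the unit vectors
$$\mathbf z_u=g^{-\theta}\big(\psi(u,0)-\psi(u,1)\big).$$
By polarization,
$$\mathbf z_u\cdot\mathbf z_v=g^{-2\theta}\big(d_1(u,v)^{2\theta}-d_0(u,v)^{2\theta}\big),$$
which does not involve $S$. For an edge $uv$, the vector $g^\theta(\mathbf z_u+\mathbf z_v)$ is the sum of $\psi(u,0)-\psi(v,1)$ and $\psi(v,0)-\psi(u,1)$. Each of these has length 1. $\square$

*Proof.* (of the lower bound in Theorem 1.2) We run the experiment of [BGM10] on these vectors. Place them in $\mathbb R^t$, draw a uniform unit vector $\mathbf w\in\mathbb R^t$, and let $\mathcal D(S)$ be the law of
$$I=\{u\in S:\ \mathbf w\cdot\mathbf z_u>g^{-\theta}\}.$$
Two members of $I$ satisfy $\|\mathbf z_u+\mathbf z_v\|>2g^{-\theta}$, so $I$ is independent. Configurations with equal Gram matrices differ by an orthogonal map, so the distributions are consistent.

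For $t\ge3$ the probability density of $\mathbf w\cdot\mathbf z_u$ is at most
$$\frac{\Gamma(t/2)}{\sqrt\pi\,\Gamma((t-1)/2)}\le\sqrt t.$$
Hence $\mathbb P[u\in I]\ge\frac12-\sqrt t\,g^{-\theta}$. $\square$

## 8 A Torus that Sherali-Adams Solves in $O(\log g)$ Levels

Fix an odd $g\ge3$ and $t\ge8$. Let $L=2^J$ be the least power of two with $L\ge g-1$, so that $2\le L<2g$. Let $m=\lceil L^2\ln t\rceil$. Consider the abelian group
$$W=\mathbb Z_{2L}^m\big/\{L\mathbf 1_T:\ T\subseteq[m],\ |T|\text{ even}\},$$
which has $2L^m$ elements. All vectors $L\mathbf 1_T$ with $|T|$ odd represent the same element $\sigma$, of order two. Our graph $G$ has vertex set $W$. It joins $x$ to $x+\sigma+e$ for every $e\in\{-1,0,1\}^m$.

**Claim 8.1.** *$G$ has no loops, and its odd girth is at least $g$.*

*Proof.* Along a closed walk of odd length $r$, the vectors $e$ sum to $\sigma$ in $W$. Some coordinate of their integer sum is therefore congruent to $L$ modulo $2L$. So $r\ge L$, and since $L$ is even, $r\ge L+1\ge g$. $\square$

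Take a level-$t$ solution and average it over translations of $W$. This preserves its objective value, and every vertex now has the same marginal $p$. Define
$$Y(z)=\mathbb P[0\in I,\ z\in I],\qquad A(z)=Y(z)-Y(z+\sigma).$$
Since $\sigma$ is adjacent to 0, we have $A(0)=p$. Also $A(z+\sigma)=-A(z)$. The variables $\xi_x=\mathbf 1[x\in I]-\mathbf 1[x+\sigma\in I]$ satisfy
$$\mathbb E\,\xi_x\xi_y=2A(y-x).$$

For $0\le j\le J$, let $Z_j$ be a random vector with independent coordinates. Each coordinate is nonzero with probability $\frac12 4^{-j}$, and in that case it is uniform in $\{\pm2^j\}$. Put $a_j=\mathbb E A(Z_j)$ and $s=\lfloor t/4\rfloor$. Note that $s\ge2$ and $s\ge t/6$.

**Lemma 8.2.** *For $0\le j<J$ we have $p-a_j\ge(1-1/s)(p-a_{j+1})$.*

*Proof.* We draw points $x_1,\dots,x_s$ and $y_1,\dots,y_s$, treating the coordinates independently. A coordinate is *active* with probability $\frac124^{-j}$. An active coordinate is given to the $x$'s or to the $y$'s by a fair coin. The $s$ points that receive it get independent uniform values in $\{\pm2^j\}$ there. All other entries are zero.

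Each difference $x_i-y_l$ is distributed as $Z_j$. For $i\ne l$, a coordinate of $x_i-x_l$ is nonzero with probability $\frac124^{-j}\cdot\frac12\cdot\frac12$, and is then uniform in $\{\pm2^{j+1}\}$. So $x_i-x_l$ is distributed as $Z_{j+1}$, and likewise $y_i-y_l$.

The $2s$ points and their translates by $\sigma$ form a set of at most $t$ vertices, which carries a probability distribution. Averaging over this distribution and over the points gives
$$0\le\tfrac14\,\mathbb E\Big(\sum_i\xi_{x_i}-\sum_i\xi_{y_i}\Big)^2=sp+s(s-1)a_{j+1}-s^2a_j.$$
This rearranges to the claim. $\square$

*Proof.* (of the upper bound in Theorem 1.2) We may assume $p>0$. In $W$, the vector $Z_J$ equals $0$ or $\sigma$ according to the parity of its support. Hence $a_J=p(1-L^{-2})^m\le p/t$, and Lemma 8.2 yields
$$p-a_0\ \ge\ pB,\qquad\text{where }B=(1-1/t)(1-1/s)^J. \tag{5}$$
At the other end, $Z_0+\sigma$ is always adjacent to $0$, so $a_0=\mathbb E Y(Z_0)$. We bound $p-a_0$ in two ways.

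First, for $z\in\{-1,0,1\}^m$ the vertex $\sigma$ is adjacent to both $0$ and $z$. Thus
$$p-Y(z)=\mathbb P[0\in I,\ z\notin I]\le\mathbb P[\sigma\notin I,\ z\notin I]=1-2p.$$
With (5) this gives $p\le1/(2+B)\le\frac12-B/6$. Since $1-1/s\ge4^{-1/s}$, we have $B\ge\frac78L^{-2/s}\ge\frac78(2g)^{-12/t}$. This proves the first bound.

Second, $Z_0$ is distributed as the difference of two independent uniform points of $\{0,1\}^m$. Draw $s$ such points and count, with multiplicity, how many lie in $I$. The count has mean $sp$ and second moment $sp+s(s-1)a_0$. So $sp+s(s-1)a_0\ge s^2p^2$, that is,
$$(1-1/s)(p-a_0)\le p(1-p).$$
With (5) this gives $1-p\ge(1-1/t)(1-1/s)^{J+1}$. Therefore
$$p\le\frac1t+\frac{J+1}s\le\frac{7\log_2(4g)}t. \qquad\square$$

**Remark 8.3.** The same graph has $\mathrm{ls}^+_1(G)\le1/t$. Indeed, average an $N_+$ protection matrix over translations, and let $Y(z)$ be its entry at $(0,z)$. This matrix vanishes on edges and satisfies $Y\succeq p^2\mathbf 1\mathbf 1^T$. Hence Lemma 8.2 and the second moment inequality hold for every $s$. Letting $s\to\infty$ gives $p\le1/t$. So the geometric hypothesis of Theorem 1.3 cannot be replaced by odd girth.

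**Corollary 8.4.** *For every fixed $\epsilon\in(0,\frac12)$ there are infinitely many $n$, and explicit $n$-vertex graphs $G$, with*
$$\mathrm{sa}_t(G)\le\epsilon\ \text{ for some }t=O(\epsilon^{-1}\log\log n),\qquad \mathrm{ls}_r(G)\ge\tfrac12-\epsilon\ \text{ for some }r=2^{(\log n)^{1/2-o(1)}}.$$

*Proof.* Take the graph above with $g$ large and $t=\lceil7\epsilon^{-1}\log_2(4g)\rceil$. Then $\log n=g^{2+o(1)}$. Theorem 1.2 gives the first bound. Theorem 1.1 gives the second whenever $4r\le e^{\epsilon(g-1)/300}$. $\square$

Two questions remain open. The first is whether the factor $\sqrt t$ in Theorem 1.2 can be replaced by a constant, which would put the Sherali-Adams threshold at exactly $\Theta(\log g)$. The second concerns the geometric graphs themselves. The graphs of Section 6 show that Theorem 1.1 is optimal in terms of odd girth, but they do not show that the exponents $\sqrt\delta$ and $\gamma$ in Theorem 1.3 are optimal.

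## Appendix

## 9 Proofs of the Auxiliary Statements

*Proof.* (of Fact 3.1) Let $T(y)=\mathbf 1_I+y\mathbf 1_U$. This map preserves $F(G)$. Suppose that it preserves $K$, and let $y\in N(K)$ have protection matrix $Y$. Define $Y'$ by requiring that $Y'-T(y)T(y)^T$ agree with $Y-yy^T$ on $U\times U$ and vanish elsewhere. Then $Y'$ is symmetric with diagonal $T(y)$. It satisfies the semidefinite condition if $Y$ does.

For $u\in U$, write $Ye_u=y_uz$ and $y-Ye_u=(1-y_u)z'$ with $z,z'\in K$. Then
$$Y'e_u=y_uT(z),\qquad T(y)-Y'e_u=(1-y_u)T(z').$$
For $u\in I$ the column $Y'e_u$ is $T(y)$, and for $u\notin I\cup U$ it is zero. In both cases (1) holds because $T(y)\in K$. So $T$ preserves $N(K)$ and $N_+(K)$, and (a) follows by induction.

For (b), the box $[0,y]$ is the convex hull of the vectors $y\mathbf 1_U$, and these are covered by (a) with $I=\emptyset$. $\square$

*Proof.* (of Fact 3.2) By (1), for any vertex $u$, a point of $N(K)$ is a convex combination of points of $K$ that are integral at $u$. Further decompositions keep integral coordinates fixed. So a point of $N^t(G)$ is a convex combination of points of $F(G)$ that are integral on the deleted set $S$.

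Such a point equals 1 on an independent subset of $S$, and 0 on the neighbors of that subset and on the rest of $S$. The remaining vertices induce a bipartite graph, whose polytope $F$ is integral. Hence the point is a convex combination of independent sets, and $\mathrm{ls}_t(G)\le\alpha(G)$. The reverse inequality holds because indicator vectors of independent sets survive every round. $\square$

*Proof.* (of Lemma 4.3) Let $l$ be the even integer with $1/\Delta\le l<1/\Delta+2$. Then $k/l\le\lambda<1$. Define
$$P(x)=\frac{l\,(x/\rho)^k+k\,(x/\rho)^l}{l-k}.$$
Its coefficients are nonnegative and $P(-\rho)=-1$. The weighted AM-GM inequality gives $l|X|^k\le k|X|^l+(l-k)$ for all real $X$. So $P\ge-1$, and $P$ is protective.

For $|x|\le1$,
$$|P(x)-x^k|\le|x|^k\Big(\frac l{l-k}\rho^{-k}-1+\frac k{l-k}\rho^{-l}\Big).$$
Both $l/(l-k)$ and $\rho^{-k}$ lie between 1 and $1/(1-\lambda)$. So the first two terms in the bracket sum to at most $(1-\lambda)^{-2}-1\le2.3\lambda$. Since $\Delta\le1/20$, we have
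$$\rho^{-l}\le e^{1.03\Delta l}\le e^{1.03\cdot1.1}\le3.2.$$
The last term is therefore at most $3.2\lambda/(1-\lambda)\le3.4\lambda$. The bracket is at most $6\lambda$. $\square$

*Proof.* (of Lemma 6.1) Take a random graph on $M=d^{r+1}$ vertices with edge probability $d/M$. The expected number of cycles of length at most $r$ is at most $\sum_{i=3}^rd^i/(2i)\le M/(3d)$. So there are more than $M/2$ of them with probability at most $2/(3d)$. There are more than $2dM$ edges with probability at most $1/4$.

Let $b=\lceil M/(2\sqrt d)\rceil$. The probability that there is an independent set of size $b$ is at most
$$\Big(\frac{eM}{b}\,e^{-d(b-1)/(2M)}\Big)^b\le\Big(2e\sqrt d\;e^{1-\sqrt d/4}\Big)^b,$$
which is below $1/4$ once $d$ is large.

Fix a graph that avoids all three events, and delete one vertex from each short cycle. What remains has $h\ge M/2$ vertices and at most $4dh$ edges. Its independent sets have size less than $M/(2\sqrt d)\le h/\sqrt d$. $\square$
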